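# The Limits of Survival Model Evaluation under Dependent Censoring

Claude

*Autonomous unpublished manuscript*

## Abstract

When censoring is independent and its distribution is known, inverse probability of censoring weighting (IPCW) estimates the integrated Brier score (IBS) at rate $n^{-1/2}$, however irregularly survival varies with the covariates. We determine what is possible under dependent censoring when the true conditional copula is also known. We assume an analytic copula with positive density and uniform covariates on $[0,1]^d$. The event and censoring survival functions are $\beta$-Hölder in the covariates and satisfy positivity conditions on the evaluation window. Under a curvature condition, only two minimax rates occur for a fixed forecast other than the constant $1/2$. Copulas of the form $uv+f_1(u)f_2(v)$ admit an unbiased analogue of IPCW and have rate $n^{-1/2}$. All others, including the Clayton, Frank and Gaussian copulas, have rate
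$$n^{-\min\{1/2,\;5\beta/(4\beta+d)\}}.$$
The bounds match up to constants for every $\beta>0$, and the lower bound does not need the curvature condition.

## 1 Introduction

A survival model is usually scored on test data in which some event times are censored. IPCW corrects for this when the event time $E$ and the censoring time $C$ are independent given the covariates $X$ (Graf et al., 1999; Gerds and Schumacher, 2006). If the censoring distribution is known, the correction is an average of unbiased scores, one per individual. It needs no assumption on how survival depends on $X$.

Lillelund, Qi and Greiner (2026) proposed a replacement for dependent censoring, IBS-Dep. It imputes censored event times from the Copula-Graphic (CG) estimator under a Clayton or Frank copula. They prove root-$n$ asymptotic normality of the imputed margin time, and hence consistency for a surrogate risk. The distance to the *oracle* IBS, which uses the true event times, is studied only by simulation. This leaves open whether a better metric could estimate the oracle IBS as accurately as IPCW does under independence.

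**Contribution.** We answer this question in a setting favorable to the evaluator, who knows the conditional copula, the censoring distribution and the covariate distribution. Under the assumptions of Section 3.1, we characterize the curved copulas for which an analogue of IPCW exists. For every other curved copula, we find the exact minimax rate. Root-$n$ evaluation is then possible if and only if $\beta\ge d/6$. This threshold is lower than the classical $d/4$ for nonlinear functionals, because dependent censoring times carry information about the event distribution. We know of no earlier minimax bounds for this problem.

## 2 Background and related work

### 2.1 Survival data

We observe $n$ independent copies of $(X,T,\delta)$, where $T=\min(E,C)$, $\delta=\mathbb 1[E\le C]$, and $X$ is uniform on $[0,1]^d$. For a copula $K$,
$$\Pr(E>t,\ C>c\mid X=x)=K\big(S(t\mid x),\,G(c\mid x)\big).$$
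This is the conditional model used in the synthetic experiments and the likelihood of Lillelund et al. (2026). Here $K$ and $G$ are known, and $S$ is unknown. We write $g=-\partial_tG$ and use subscripts for partial derivatives of $K$. The evaluation window is $I=[t_1,t_2]$, and $\iint$ denotes integration over $I\times[0,1]^d$ unless other variables are shown.

### 2.2 Copula-based estimation

Censored data do not identify the copula in general (Tsiatis, 1975). A known copula identifies $S$, which leads to the CG estimator (Zheng and Klein, 1995; Rivest and Wells, 2001) and its conditional version (Braekers and Veraverbeke, 2005). More recently, Tedesco (2026) identified an Archimedean copula from an excluded covariate. Komiyama and Matsuda (2026) gave sharp bounds on the IBS under unrestricted dependence. Our lower bound concerns the difficulty that remains after identification is settled.

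The data are described by two functions,
$$p=K(S,G),\qquad b=K_v(S,G).$$
Given $X=x$, we have $\Pr(T>t\mid x)=p(t,x)$, and censored observations have sub-density $gb$. When $S$ is absolutely continuous in $t$, observed events have sub-density $-\partial_tp-gb$. In particular,
$$\mathbb E\left[\int_I a_1(t,X)\mathbb 1[T>t]\,dt+(1-\delta)\mathbb 1[T\in I]\frac{a_2(T,X)}{g(T\mid X)}\right]=\iint(a_1p+a_2b).\tag{2.1}$$
If $g$ is bounded below, the variable in brackets has variance $O(\|a_1\|_2^2+\|a_2\|_2^2)$.

### 2.3 The integrated Brier score

For a fixed forecast $\widehat S$, the oracle IBS is
$$\frac1{|I|}\int_I\mathbb E\big(\mathbb 1[E>t]-\widehat S(t\mid X)\big)^2dt=\frac1{|I|}\iint\widehat S^2+\Psi_w(S),\qquad \Psi_w(S):=\iint wS,$$
with $w=(1-2\widehat S)/|I|$. The first term is known. The IBS difference between forecasts $\widehat S_1$ and $\widehat S_2$ is likewise a known term plus $\Psi_w(S)$, with $w=2(\widehat S_2-\widehat S_1)/|I|$. We therefore study $\Psi_w$ for a general weight $w$.

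Under independence, $S=p/G$ is linear in the observed law, and (2.1) gives an IPCW estimator. Under dependence, $S$ is nonlinear in $p$. The classical rate for smooth nonlinear integral functionals is $n^{-\min\{1/2,\,4\beta/(4\beta+d)\}}$ (Bickel and Ritov, 1988; Birgé and Massart, 1995; Kerkyacharian and Picard, 1996; Robins et al., 2008, 2009). Our problem differs because (2.1) also measures $b$, which is a known nonlinear function of $p$.

## 3 The attainable accuracy

### 3.1 Definition

Let $\|\cdot\|_\beta$ be the Hölder norm on $[0,1]^d$. It controls the derivatives of order at most $m=\lceil\beta\rceil-1$, and the $(\beta-m)$-Hölder seminorms of those of order $m$. Fix $H>1$ and a nondegenerate rectangle $\mathcal R=[u_0,u_1]\times[v_0,v_1]\subset(0,1]^2$. We assume the following.

- **(A1)** $K$ is real-analytic on $(0,1)^2$, with $K_{uv}>0$. If $\mathcal R$ touches the boundary of the square, $K$ extends analytically to a neighborhood of $\mathcal R$, with $K_u>0$.
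- **(A2)** For $t\in I$, we have $G(t\mid x)\in[v_0,v_1]$ and $\|G(t\mid\cdot)\|_\beta\le H$. On $I$, $G$ is absolutely continuous in $t$, with $g$ between two positive constants.
- **(A3)** $w$ is bounded, measurable and not almost everywhere zero.

Let $\mathcal S_\beta$ contain the conditional survival functions with $S(t\mid x)\in[u_0,u_1]$ and $\|S(t\mid\cdot)\|_\beta\le H$ for all $t\in I$. The minimax error is
$$R_n=\inf_{\widehat\Psi}\ \sup_{S\in\mathcal S_\beta}\Big(\mathbb E\big(\widehat\Psi-\Psi_w(S)\big)^2\Big)^{1/2}.$$

**Definition 3.1.** The copula has *rank one* if $K(u,v)=uv+f_1(u)f_2(v)$ for some functions $f_1,f_2$. It is *curved* if $\partial_u\partial_v\log K_u$ has no zero on $\mathcal R$.

Rank-one copulas were studied by Rodríguez-Lallena and Úbeda-Flores (2004). They include the independence copula. To interpret curvature, define $U$ and $\psi$ by
$$U(K(u,v),v)=u,\qquad \psi(K(u,v),v)=K_v(u,v),$$
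so that $S=U(p,G)$ and $b=\psi(p,G)$. Then
$$\psi_p=K_{uv}/K_u,\qquad \psi_{pp}=(\partial_u\partial_v\log K_u)/K_u.$$
A copula is therefore curved exactly when $\psi_{pp}\ne0$ on the relevant range.

### 3.2 Theoretical analysis

**Theorem 3.2.** *Assume (A1)–(A3), let $\beta>0$, and put $r_n=n^{-\min\{1/2,\,5\beta/(4\beta+d)\}}$.*

1. *If $K$ does not have rank one, then $R_n\gtrsim r_n$.*
2. *If $K$ is curved, then $R_n\lesssim r_n$.*
3. *If $K$ is the independence copula, or is curved and has rank one, then $R_n\asymp n^{-1/2}$. This rate is attained by an average of bounded unbiased scores, without any smoothness of $S$.*

The constants depend on the fixed ingredients of the problem, but not on $n$. Part 1 with $\beta<d/6$ implies that, unless $K$ has rank one, no bounded function of one observation is unbiased for $\Psi_w$ over all $S$. The proofs are in Appendix A, and we outline them here with $s=\beta/d$.

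First, the estimator expands $S$ around a local polynomial approximation of $p$ on $n$ cells. Curvature lets the censored observations estimate the quadratic term directly. The cubic term is then a product of two measurable quantities, which we estimate on $k\ge n$ cells. The bias is $n^{-s}k^{-2s}$ and the standard deviation is $\sqrt k/n$. Balancing them gives $r_n$.

Second, the lower bound uses a path of priors along which the third moments of a latent field change. We spread this change over about $\log n$ spatial scales, so that its effects on pairs of individuals cancel except at the finest scale.

Finally, we embed the field in the survival model so that its effect on single individuals also cancels. The target still moves, at a speed proportional to a Wronskian of $K$. This Wronskian vanishes identically only for rank-one copulas.

## 4 Examples

**Clayton and Frank.** For Clayton with $\theta>0$, we have $\psi(p,v)=(p/v)^{1+\theta}$. For Frank with $\theta\neq0$, we have $\psi(p,v)=(e^{\theta p}-1)/(e^{\theta v}-1)$. Both are curved and satisfy (A1) on every $\mathcal R\subset(0,1]^2$, so $t_1=0$ is allowed.

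Neither has rank one, which would require $K_{uv}-1=f_1'(u)f_2'(v)$. The Clayton density tends to zero as $u\to0$ for every $v$. This would make $f_2'$ constant and force independence. For Frank, $K_{uv}(0,v)$ and $K_{uv}(1,v)$ are nonzero multiples of $e^{-\theta v}$ and $e^{\theta v}$, so they are not proportional after subtracting one. Both families therefore have $R_n\asymp r_n$.

**Gaussian.** Take a correlation $0<|\varrho|<1$ and $\mathcal R\subset(0,1)^2$, and let $F$ be the standard normal distribution function. The ratio $K_{uv}/K_u$ is a positive function of $v$ times
$$(\log F)'\Big(\big(F^{-1}(v)-\varrho F^{-1}(u)\big)\big/\sqrt{1-\varrho^2}\Big).$$
Since $(\log F)''<0$, the copula is curved. Its density tends to zero as $u\to0$, so it does not have rank one. Again $R_n\asymp r_n$.

**Farlie–Gumbel–Morgenstern.** The copula $uv+\theta u(1-u)v(1-v)$, with $|\theta|\le1$, satisfies
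$$S=\frac{(2G-1)\,p+G(1-G)\,b}{G^2}.$$
Substituting into (2.1) gives an unbiased IBS estimator that does not require knowing $\theta$.

## 5 Discussion

### 5.1 Main findings and implications

Under (A1)–(A3) and with $\beta<d/6$, no metric can extend the root-$n$ theory of IBS-Dep from its surrogate to the oracle IBS, uniformly over $\mathcal S_\beta$. This holds for all three copula families in the experiments of Lillelund et al. (2026), at every nonzero dependence strength. It also holds for the IBS difference between two distinct forecasts. With ten uniform covariates, as in their synthetic design, the optimal error over Lipschitz survival functions is $n^{-5/14}$. Root-$n$ accuracy becomes possible exactly at $\beta=5/3$.

### 5.2 Limitations and future work

The bounds are worst-case, and their constants need not be uniform as the copula approaches independence. The estimator uses $\beta$, $K$, $G$ and the covariate distribution. If any of the last three is unknown, the lower bound remains valid but may not be sharp. For copulas that are neither curved nor independent, we prove only lower bounds.

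### 5.3 User guide

For a curved rank-one copula, combine (A.1) below with (2.1). For other curved copulas, Appendix A.2 gives a rate-optimal estimator, although we have not tuned it for small samples. In that case, a reported root-$n$ error bound rests on assumptions about how survival varies with the covariates. These should be stated along with the copula.

## A Theoretical properties and derivations

Throughout, $s=\beta/d$ and $n$ is sufficiently large. We often suppress the second argument of $U$ and $\psi$.

### A.1 Rank-one copulas and the parametric rate

**Lemma A.1.** *Let $W=K_{uu}K_{uuuv}-K_{uuu}K_{uuv}$. If $K$ does not have rank one, then neither $W$ nor $\partial_u\partial_v\log K_u$ vanishes identically on $(0,1)^2$.*

*Proof.* If $\partial_u\partial_v\log K_u\equiv0$, then $K$ is a function of $u$ times a function of $v$, so $K=uv$. The same conclusion holds if $K_{uu}\equiv0$.

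Otherwise, suppose $W\equiv0$ and take a point with $K_{uu}(u_*,v_*)\ne0$. Near it, $\partial_u\partial_v\log|K_{uu}|=W/K_{uu}^2=0$. Hence
$$K_{uu}(u,v)=f_2(v)K_{uu}(u,v_*),\qquad f_2(v)=K_{uu}(u_*,v)/K_{uu}(u_*,v_*).$$
By analyticity this holds on the whole square. The function $K(u,v)-uv-f_2(v)\{K(u,v_*)-uv_*\}$ is then affine in $u$ and vanishes at $u=0,1$. It is therefore zero, and $K$ has rank one. ∎

*Proof of Theorem 3.2(3).* Under independence, use $S=p/G$ in (2.1). For $K=uv+f_1f_2$, we have
$$\partial_u\partial_v\log K_u=f_1''\,(vf_2'-f_2)/K_u^2.$$
Curvature thus keeps $vf_2'-f_2$ away from zero on $[v_0,v_1]$. Direct substitution gives
$$S=\frac{f_2'(G)\,p-f_2(G)\,b}{Gf_2'(G)-f_2(G)},\tag{A.1}$$
and (2.1) supplies a bounded unbiased score.

For the lower bound, take a survival function $S_0$ with $S_0(t)=\alpha-\alpha't\in(u_0,u_1)$ on $I$, where $\alpha'>0$. Choose a smooth $\chi$, compactly supported in the interior of $I\times[0,1]^d$, with $\iint w\chi\neq0$. Compare $S_0$ with $S_0+cn^{-1/2}\chi$. The observed sub-densities change by $O(cn^{-1/2})$, and only on $\operatorname{supp}\chi$, where they are bounded below. The chi-square divergence per observation is $O(c^2/n)$, so Le Cam's two-point method gives $R_n\gtrsim n^{-1/2}$. This bound holds for every $K$ satisfying (A1). ∎

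### A.2 The upper bound

We use higher-order expansions and independent sample splits, as in Kerkyacharian and Picard (1996), Robins et al. (2008) and Newey and Robins (2018). The additional ingredient is the use of $b$ to absorb two powers of the approximation error.

Write $w$ as a difference of two weights, so that we may assume $1\le w\lesssim1$. Fix $k\in[n,n^2]$. Take three nested dyadic grids on $[0,1]^d$, with
$$k_0\asymp n,\qquad k_1\asymp\sqrt{nk},\qquad k_2\asymp k$$
cells. For each $t$, let $P_j$ be the orthogonal projection in $L^2(w(t,x)\,dx)$ onto piecewise polynomials of degree less than $\beta$ on grid $j$.

By equivalence of norms on polynomials, $P_jf(x)=\int\pi_j(x,x')f(x')\,dx'$ with
$$|\pi_j(x,x')|\lesssim k_j\,\mathbb 1[x,x'\text{ lie in the same cell}].$$
Thus $P_j$ is bounded in the supremum norm on each cell, and $\|p-P_jp\|_\infty\lesssim k_j^{-s}$.

Put $y=P_0p$ and $M=p-y$. Rescale a cell of grid 0 to the unit cube. There $p$ is a polynomial plus a remainder of Hölder norm $O(n^{-s})$. Hence $M$ has Hölder norm $O(n^{-s})$, while $y$ and $G$ have bounded Hölder norms. For any fixed smooth function $Q$ and integer $i\geq1$, it follows that
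$$\|(\mathrm{Id}-P_j)\{M^iQ(y,M,G)\}\|_\infty\lesssim n^{-is}(n/k_j)^s.\tag{A.2}$$

Define
$$B=b-\psi(y)-\psi_p(y)M.$$
By curvature, $B$ equals $M^2$ times a smooth nonvanishing function of $(y,M,G)$. The quotient $\{U(y+M)-U(y)-U_p(y)M\}/B$ is therefore smooth. Expanding it in $M$ gives smooth coefficients $q_i=q_i(y,G)$ with
$$S=U(y)+U_p(y)M+B\{q_0+q_1M+q_2M^2\}+O(n^{-5s}).$$
We estimate the integral of
$$S^\circ=U(y)+U_p(y)M+B\{q_0+q_1(P_2p-y)+q_2(P_1p-y)^2\}.$$

**Lemma A.2.** $\big|\iint w(S-S^\circ)\big|\lesssim n^{-s}k^{-2s}$.

*Proof.* With $e_j=p-P_jp$,
$$S-S^\circ=Bq_1e_2+2Bq_2Me_1-Bq_2e_1^2+O(n^{-5s}).$$
Since $e_j$ is orthogonal to the range of $P_j$, we may apply $\mathrm{Id}-P_j$ to its cofactor. By (A.2), the first term integrates to
$$O\big(n^{-2s}(n/k)^sk^{-s}\big)=O(n^{-s}k^{-2s}),$$
and the second to $O(n^{-2s}k_1^{-2s})$. The third is $O(n^{-2s}k_1^{-2s})$ pointwise. Because $k\le n^2$, both $n^{-2s}k_1^{-2s}\asymp n^{-3s}k^{-s}$ and $n^{-5s}$ are $O(n^{-s}k^{-2s})$. ∎

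**Lemma A.3.** *There is an estimator of $\iint wS^\circ$ with root mean squared error $O(\sqrt k/n)$, uniformly over $\mathcal S_\beta$.*

*Proof.* Split the sample into a fixed number of folds, each of size $\asymp n$. Multiplying out, $S^\circ$ is a finite sum of terms $c(y,G)\,Y\,V$, where $c$ is smooth,
$$Y\in\{1,\ P_2p,\ P_1p,\ (P_1p)^2\},\qquad V\in\{1,p,b\}.$$

From the first fold, form a histogram estimate $\tilde p$ of $p$ on about $\sqrt n$ cubes, clipped to $[K(u_0,G),K(u_1,G)]$. By Rosenthal's inequality, $\mathbb E|\tilde p-y|^m\lesssim n^{-\gamma m}$ for each fixed $m\ge2$, uniformly in $(t,x)$, with $\gamma=\min\{1/4,\min(\beta,1)/(2d)\}$. Replace each $c(\cdot,G)$ by its Taylor polynomial at $\tilde p$, of a sufficiently large fixed degree. This costs $O(n^{-1/2})$ in root mean square.

Given the first fold, it remains to estimate finitely many integrals
$$\iint a\,V\prod_iP_{j_i}p,$$
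where $a$ is known and uniformly bounded. Apart from a bounded number of zeros, the indices $j_i$ contain at most one 2, or else at most two 1's. Hence
$$\prod_i(k_{j_i}/n)\lesssim k/n.\tag{A.3}$$

Replace the $i$th factor by the average $\widehat Y_i(t,x)$ of $\pi_{j_i}(x,X)\mathbb 1[T>t]$ over a fold of its own. If $V=1$, integrate directly. Otherwise apply (2.1) on a final fold, with weight $a\prod_i\widehat Y_i$. The result is unbiased given the first fold.

The means of the $\widehat Y_i$ are bounded, and
$$|\operatorname{Cov}(\widehat Y_i(t,x),\widehat Y_i(t,x'))|\lesssim\frac{k_{j_i}}n\mathbb 1[\text{same cell of grid }j_i]+\frac1n.$$
By (A.3), $\mathbb E\prod_i\widehat Y_i^2\lesssim k/n$. The final fold therefore contributes variance $O(k/n^2)$.

For fixed $t$, the variance of $\int aV\prod_i\widehat Y_i\,dx$ is bounded by a constant times a finite sum of integrals over $(x,x')$. Each integrand is a nonempty product of the covariance bounds. After expanding, a term containing an indicator is $O(k/n)$ and is supported on a set of measure $O(1/n)$. Every other term is $O(1/n)$. This variance is thus $O(k/n^2)$, and Minkowski's inequality in $t$ completes the proof. ∎

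*Proof of Theorem 3.2(2).* The two lemmas give $R_n\lesssim n^{-s}k^{-2s}+\sqrt k/n$. Take $k=n$ if $s\ge1/6$, and $k=n^{(2-2s)/(1+4s)}$ otherwise. ∎

### A.3 The lower bound

For $s\ge1/6$, the bound in Appendix A.1 suffices. Assume now that $s<1/6$ and put
$$k=n^{(2-2s)/(1+4s)},\qquad\text{so that}\qquad r_n=n^{-s}k^{-2s}=\sqrt k/n.$$
Fix an integer $D\ge3$ with $s(D+1)\ge4$. Let $c_0\in(0,1]$ be a small constant chosen last. The implicit constants in Lemmas A.4 and A.5 and in the total variation bound below do not depend on $c_0$.

We use the method of two priors (Tsybakov, 2009, Section 2.7.4), with moment matching as in Lepski et al. (1999).

#### A.3.1 A third moment that pairs barely detect

Work on the unit torus with the maximum distance. For the grid of mesh $L$, fix two families of smooth functions, each obtained by translating and dilating one function:

- a nonnegative partition of unity $\omega_c$, supported within distance $L$ of the cell center $c$;
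- plateau functions $\Omega_c$, equal to one within distance $2L$ of $c$ and zero beyond distance $3L$.

**Lemma A.4.** *There are a number $\eta\asymp c_0^3r_n$ and $O(n^2)$ random smooth functions $f_\nu$, arranged in levels $j\ge1$, with the following properties.*

*(a) Each $f_\nu$ is supported in a deterministic set $Q_\nu$ of volume $O(1/n)$. The sets of one level have bounded overlap. At level $j$,*
$$\|f_\nu\|_\beta\lesssim a_j,\qquad\|f_\nu\|_\infty\lesssim a_jn^{-s},\qquad a_j=c_02^{-j\beta/3}.$$

*(b) The kernel $\kappa(x,x',x'')=\sum_\nu\mathbb Ef_\nu(x)f_\nu(x')f_\nu(x'')$ satisfies*
$$\kappa(x,x,x)=\eta,\qquad\int\kappa(x,x',x')^2\,dx\,dx'\lesssim\frac{\eta^2}k,\qquad\|\kappa\|_2^2\lesssim\frac{\eta^2}{nk}.$$

*Proof.* Choose powers of two $\ell_0,L_0$ with $\ell_0^{-d}\asymp k$ and $L_0^{-d}\asymp n$. Put
$$\ell_j=4^j\ell_0,\qquad L_j=8^{-j}L_0,\qquad\eta=c_0^3L_0^\beta\ell_0^{2\beta}.$$
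Then $a_j^3L_j^\beta\ell_j^{2\beta}=\eta$ for every $j$. Let $J$ be the last index with $\ell_J\le L_J$. Since $k/n\to\infty$, we have $J\ge1$. Also $L_J<32\ell_J$.

Let $\phi$ be smooth, even and supported in $(-1/2,1/2)^d$, with $\int\phi^3=1$. Write $\phi_{\ell,\xi}(x)=\phi((x-\xi)/\ell)$ and
$$\Gamma_\ell(x,x')=\ell^{-d}\int\phi_{\ell,\xi}(x)\,\phi_{\ell,\xi}(x')^2\,d\xi.$$
This kernel is bounded and symmetric. It equals one on the diagonal and vanishes beyond distance $\ell$.

**Levels $1\le j\le J$.** For each cell $c$ of mesh $L_j$ and each $\ell\in\{\ell_{j-1},\ell_j\}$, define
$$f=\sigma a_jL_j^\beta\,\Omega_c+\tfrac12a_j\ell_j^\beta\sum_\xi\sigma_\xi\big(\omega_c\phi_{\ell,\xi}+\sigma\,\Omega_c\phi_{\ell,\xi}^2\big).$$
Here $\xi$ runs over a uniformly shifted lattice of mesh $\ell$, and $\sigma,\sigma_\xi$ are independent uniform signs.

In the third moment of $f$, the only surviving products use each of the three types of summand once, with the same $\xi$. Moreover, $\Omega_c(x')=1$ whenever $\omega_c(x)\Gamma_\ell(x,x')\ne0$. Hence
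$$\mathbb Ef(x)f(x')f(x'')=\frac\eta4\sum_{\rm perm}\omega_c(x)\Gamma_\ell(x,x')\Omega_c(x''),$$
where the sum is over the six permutations of the arguments.

Include $f$ for $\ell=\ell_{j-1}$, and $-f$ for $\ell=\ell_j$. With $\Delta_j=\Gamma_{\ell_{j-1}}-\Gamma_{\ell_j}$, level $j$ contributes
$$\kappa_j(x,x',x'')=\frac\eta4\sum_c\sum_{\rm perm}\omega_c(x)\Delta_j(x,x')\Omega_c(x'').$$
At $(x,x',x')$, two permutations vanish because $\Delta_j$ is zero on the diagonal. Each of the other four sums over $c$ to $\Delta_j(x,x')$. Thus
$$\kappa_j(x,x',x')=\eta\Delta_j(x,x').$$
Counting the volume of the support gives
$$\|\kappa_j\|_2\lesssim\eta(\ell_jL_j)^{d/2}\asymp\eta\,2^{-jd/2}(nk)^{-1/2}.$$

**Level $J+1$.** For each cell of mesh $\ell_J$, include $\eta^{1/3}\phi_{\ell_J,\xi}$, with $\xi$ uniform in that cell. This level contributes $\eta\Gamma_{\ell_J}(x,x')$ at $(x,x',x')$. Its $L^2$ norm is $O(\eta\ell_J^d)=O(\eta(nk)^{-1/2})$.

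Summing the levels telescopes to
$$\kappa(x,x',x')=\eta\Gamma_{\ell_0}(x,x').$$
Together with the summable $L^2$ bounds, this proves (b).

For (a), a bump of width $\ell$ and height $a\ell^\beta$ has Hölder norm $O(a)$. At the last level, use $\eta^{1/3}\lesssim a_J\ell_J^\beta$. The number of functions is $O(\ell_J^{-d})=O(n^2)$. ∎

#### A.3.2 A path of priors

For a functional $\Phi$, let $\partial_f\Phi$ denote its derivative in direction $f$, and put
$$\mathcal A\Phi=\sum_\nu\mathbb E\,\partial_{f_\nu}^3\Phi.$$
The next lemma is a bounded version of the perturbation formula for Poisson processes (see Last and Penrose, 2017).

**Lemma A.5.** *There are random functions $h_\lambda$, $0\le\lambda\le1$, with $\|h_\lambda\|_\beta\lesssim c_0$ and $\|h_\lambda\|_\infty\lesssim n^{-s}$, such that every smooth Banach-valued functional $\Phi$ satisfies*
$$\Big\|\frac d{d\lambda}\mathbb E\Phi(h_\lambda)-\mathbb E\mathcal A\Phi(h_\lambda)\Big\|\lesssim n^2\sup\|\partial_{e_1}\cdots\partial_{e_{D+1}}\Phi(h)\|.\tag{A.4}$$
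*The supremum is over $h,e_1,\dots,e_{D+1}$ of supremum norm $O(n^{-s})$, with all the $e_i$ supported in one set $Q_\nu$.*

*Proof.* Choose a polynomial $q$ with $\int_{-1}^1\zeta^iq(\zeta)\,d\zeta=\mathbb 1[i=3]$ for $0\le i\le D$. For small $c>0$, the function $1/2+\lambda cq$ is a density on $[-1,1]$. Rescaling gives a bounded random variable $\zeta$ whose law is affine in $\lambda$, with
$$\frac d{d\lambda}\mathbb E\zeta^i=6\cdot\mathbb 1[i=3],\qquad0\le i\le D.$$

Let $N_\nu$ be the number of fixed points of a uniform permutation of $D$ objects. Then $N_\nu\le D$ and, classically, $\mathbb E\binom{N_\nu}i=1/i!$ for $i\le D$. Using independent copies of all variables, set
$$h_\lambda=\sum_\nu\sum_{i=1}^{N_\nu}\zeta_{\nu,i}f_{\nu,i}.$$
The norm bounds follow from Lemma A.4(a), since $\sum_ja_j\lesssim c_0$.

Define $A_\nu\Phi(h)=\mathbb E\{\Phi(h+\zeta f_\nu)-\Phi(h)\}$. Adding the terms with index $\nu$ acts on functionals by
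$$\mathbb E(\mathrm{Id}+A_\nu)^{N_\nu}=\sum_{i=0}^DA_\nu^i/i!.$$
All these operators commute. With a dot denoting $d/d\lambda$, the derivative of this operator is
$$\dot A_\nu\sum_{i=0}^DA_\nu^i/i!\;-\;\dot A_\nu A_\nu^D/D!.$$
The last term integrates differences of order $D+1$ against a measure of bounded variation. It is therefore bounded by a constant times the supremum in (A.4).

Taylor's theorem and the moments of $\zeta$ give $\dot A_\nu\Phi=\mathbb E\partial^3_{f_\nu}\Phi$, up to a remainder with the same bound. Apply the product rule and sum over the $O(n^2)$ indices $\nu$. ∎

#### A.3.3 Cancelling the effect on one individual

Let $Z$ have the law of $\sqrt2\cos\Theta$, with $\Theta$ uniform on $[0,2\pi]$. Thus $\mathbb EZ=0$ and $\mathbb EZ^2=1$.

**Lemma A.6.** *Suppose that $\psi_{pp}(K(u_*,v_*),v_*)\neq0$ and $W(u_*,v_*)\ne0$. There is a smooth function $\Sigma(u,v,h,\varepsilon,\lambda,z)$, defined for $(u,v,h,\varepsilon)$ near $(u_*,v_*,0,0)$, $\lambda\in[0,1]$ and $|z|\le\sqrt2$, with the following properties.*

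*(a) At $\varepsilon=0$, $\Sigma$ does not depend on $(\lambda,z)$. It equals $u$ if also $h=0$.*

*(b) The vector $(\partial_\lambda+\varepsilon\partial_h^3)\,\mathbb E_Z\big(K(\Sigma,v),K_v(\Sigma,v)\big)$ equals $\varepsilon^{D+1}$ times a smooth function.*

*(c) There is a smooth nonvanishing function $\Lambda(u,v)$ such that*
$$(\partial_\lambda+\varepsilon\partial_h^3)\,\mathbb E_Z\Sigma=\varepsilon\{\Lambda(u,v)+O(|h|+|\varepsilon|)\}.$$

*Proof.* We parametrize the graph of $\psi$ by its classical equi-affine arc length. Let $P(h)$ solve
$$P'=|\psi_{pp}(P)|^{-1/3},\qquad P(0)=K(u,v),$$
and put $\gamma=(P,\psi(P))$. Then $\det(\gamma',\gamma'')=\psi_{pp}(P)P'^3=\pm1$. Differentiating gives $\gamma'''=\mu\gamma'$ for a smooth scalar function $\mu$.

Define
$$(p_\lambda,b_\lambda)=\sum_{i=0}^D\frac{(-\lambda\varepsilon)^i}{i!}\,\partial_h^{3i}\gamma.$$
Applying $\partial_\lambda+\varepsilon\partial_h^3$ telescopes the sum and leaves $\varepsilon(-\lambda\varepsilon)^D\partial_h^{3D+3}\gamma/D!$.

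The term of order $\varepsilon$ in $(p_\lambda,b_\lambda)$ is $-\lambda\varepsilon\mu\gamma'$, which is tangent to the graph of $\psi$. Hence
$$b_\lambda-\psi(p_\lambda)=\varepsilon^2e$$
for a smooth function $e$. Choose a constant $C_*$ with the sign of $\psi_{pp}$ and with $|C_*|>\sup|e|$.

We have $\mathbb E\psi(p+\tau Z)-\psi(p)=\tau^2m(p,\tau)$, where $m$ is smooth and $m(p,0)=\psi_{pp}(p)/2$. Consider the equation
$$\sigma^2m(p_\lambda,\varepsilon\sigma)=e+C_*.$$
At $\varepsilon=0$ it has a positive simple root $\sigma$. The implicit function theorem extends this root smoothly to small $\varepsilon$, uniformly in $\lambda\in[0,1]$. Set
$$\Sigma=U(p_\lambda+\varepsilon\sigma z).$$
Property (a) is immediate. Also
$$\mathbb E_Z\big(K(\Sigma,v),K_v(\Sigma,v)\big)=(p_\lambda,\ b_\lambda+\varepsilon^2C_*),$$
which proves (b).

For (c), let $\tilde u(h)=U(P(h))$. Then $\mathbb E_Z\Sigma=\tilde u-\lambda\varepsilon\mu\tilde u'$, up to $\varepsilon^2$ times a smooth function. This gives the expansion in (c), with $\Lambda=(\tilde u'''-\mu\tilde u')|_{h=0}$.

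Consider the determinant whose rows are the first three derivatives of $(\gamma,\tilde u)$ at $h=0$. Subtracting $\mu$ times the first row from the third shows that it equals $\pm\Lambda$. Changing the parameter from $h$ to $u$ shows that it equals $\tilde u'(0)^6\,W(u,v)$. Hence $\Lambda\neq0$ near $(u_*,v_*)$. ∎

#### A.3.4 Proof of Theorem 3.2(1)

**The baseline.** By Lemma A.1, the analytic function $W\cdot\partial_u\partial_v\log K_u$ is not identically zero. For all but countably many $v$, it therefore has only countably many zeros in $u$. Since $G$ is strictly decreasing in $t$, Fubini's theorem lets us choose $\alpha$ in the baseline $S_0(t)=\alpha-\alpha't$ so that this function is nonzero at $(S_0(t),G(t\mid x))$ for almost every $(t,x)$.

Choose such an interior point that is also a Lebesgue point of $w$, with $w\ne0$ there. A sufficiently narrow smooth bump $\chi\ge0$ at this point has two properties. Lemma A.6 applies on a neighborhood of its support, and
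$$J_0:=\iint w\,\chi^3\Lambda(S_0,G)\ne0.$$

**The priors.** Take the plateau functions $\Omega_c$ for a mesh $\ell_*$ with $\ell_*^d\asymp n^{-3}$. With independent uniform phases $\Theta_c$, put
$$Z(x)=\sqrt2\cos\Big(\sum_c\Omega_c(x)\Theta_c\Big).$$
At every $x$, some plateau equals one, so $Z(x)$ has the law used in Lemma A.6. Values at points more than $6\ell_*$ apart are jointly independent. Derivatives of order $i$ are $O(\ell_*^{-i})$.

With $Z$ independent of $h_\lambda$, the prior $\Pi_\lambda$ is the law of
$$S(t\mid x)=\Sigma\big(S_0(t),\,G(t\mid x),\,\chi(t,x)h_\lambda(x),\,\eta\chi(t,x)^3,\,\lambda,\,Z(x)\big).$$
We set $S=S_0$ where $\chi=0$, which agrees with Lemma A.6(a).

By that same property, $S-S_0$ is the sum of two terms. The first is $\chi h_\lambda$ times a smooth function of $(S_0,G,\chi h_\lambda)$. The second is $\eta\chi^3$ times a smooth function of all the arguments. Therefore
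$$\|S(t\mid\cdot)-S_0(t)\|_\beta\lesssim c_0+\eta\ell_*^{-\beta}=c_0+o(1).$$
Here $\eta\ell_*^{-\beta}\lesssim r_nn^{3s}\to0$, because $5/(1+4s)>3$. Also $S=S_0+o(1)$ and $\partial_tS=-\alpha'+o(1)$, uniformly. For small $c_0$, every prior is thus supported on $\mathcal S_\beta$.

**The data laws are close.** Fix a scalar value $h$ in place of $h_\lambda(x)$. Let $\rho_\lambda(\cdot\mid x,h)$ be the conditional density of $(T,\delta)$, averaged over $Z(x)$. Off $\operatorname{supp}\chi$, it is the baseline density. On $\operatorname{supp}\chi$, it is bounded below and its $h$-derivatives are bounded. Hence $|\partial_h^i\rho_\lambda|\lesssim\rho_\lambda$ for each fixed $i$.

The sub-densities $gb$ and $-\partial_tp-gb$ are linear in $(p,b)$. Apply Lemma A.6(b) with arguments $\chi h$ and $\varepsilon=\eta\chi^3$, and differentiate its identity once in $t$. This gives
$$|(\partial_\lambda+\eta\partial_h^3)\rho_\lambda|\lesssim\eta^{D+1}\rho_\lambda.\tag{A.5}$$

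With probability $1-O(n^2\ell_*^d)=1-O(1/n)$, all the $X_i$ are more than $6\ell_*$ apart. On this event, averaging over $Z$ factorizes. The data law under $\Pi_\lambda$ is therefore within $O(1/n)$ in total variation of the law with density
$$m_\lambda=\mathbb E\mathcal L_\lambda(h_\lambda),\qquad\mathcal L_\lambda(h)=\prod_{i=1}^n\rho_\lambda(T_i,\delta_i\mid X_i,h(X_i)).$$

Apply Lemma A.5 to $\mathcal L_\lambda$, with values in $L^1$. The number of $X_i$ in a set $Q_\nu$ is binomial with bounded mean, so all its moments are bounded. The remainder in (A.4) is consequently $O(n^2n^{-s(D+1)})=O(n^{-2})$.

Let $\xi_i^{(a)}=\partial_h^a\rho_\lambda/\rho_\lambda$, evaluated at observation $i$. The product rule and $\kappa(x,x,x)=\eta$ give
$$\begin{aligned}\frac{(\partial_\lambda+\mathcal A)\mathcal L_\lambda}{\mathcal L_\lambda}={}&\sum_i\frac{(\partial_\lambda+\eta\partial_h^3)\rho_\lambda}{\rho_\lambda}(T_i,\delta_i\mid X_i,h(X_i))\\&+3\sum_{i\ne j}\kappa(X_i,X_j,X_j)\,\xi_i^{(1)}\xi_j^{(2)}\\&+\sum_{i,j,l\text{ distinct}}\kappa(X_i,X_j,X_l)\,\xi_i^{(1)}\xi_j^{(1)}\xi_l^{(1)}.\end{aligned}$$
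The first sum is $O(n\eta^{D+1})=o(1)$ by (A.5).

Under $\mathcal L_\lambda(h)$ and given the covariates, the $\xi_i^{(a)}$ are bounded, centered and independent across $i$. By Lemma A.4(b), the other two sums have second moment at most a constant times
$$n^2\frac{\eta^2}k+n^3\frac{\eta^2}{nk}\lesssim c_0^6.$$
Cauchy–Schwarz now gives $\|\partial_\lambda m_\lambda\|_1\lesssim c_0^3+o(1)$, uniformly in $\lambda$. Fix $c_0$ small enough that the data laws under $\Pi_0$ and $\Pi_1$ have total variation distance at most $1/4$.

**The targets are separated.** Let $\overline\Psi_\lambda(h)$ be $\Psi_w(S)$ averaged over $Z$. It is an integral over $x$ of a smooth function of $h(x)$, so $\mathcal A$ acts on it as $\eta\partial_h^3$ under the integral. Lemmas A.5 and A.6(c) give
$$\frac d{d\lambda}\mathbb E\overline\Psi_\lambda(h_\lambda)=\eta\{J_0+O(n^{-s})\}+O(n^{-2}).$$
The prior means of $\Psi_w$ at $\lambda=0$ and $\lambda=1$ thus differ by $\eta\{J_0+o(1)\}$.

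Given $h_\lambda$, the variance due to $Z$ is $O(\eta^2\ell_*^d)$, by the finite range of dependence. Resampling the terms with index $\nu$ at level $j$ changes $\overline\Psi_\lambda$ by $O(a_j|Q_\nu|)$. The Efron–Stein inequality and bounded overlap give
$$\operatorname{Var}\overline\Psi_\lambda(h_\lambda)\lesssim\sum_ja_j^2\sum_{\nu\text{ at level }j}|Q_\nu|^2\lesssim\frac1n=o(\eta^2).$$

Under each of the two priors, $\Psi_w$ is therefore within $o(\eta)$ of its mean with probability tending to one. Given any estimator, test between the priors by choosing the mean closer to the estimate. The two error probabilities sum to at least $3/4$. Under one of the priors, the estimation error then exceeds $|J_0|\eta/3$ with probability at least $3/8-o(1)$. Hence $R_n\gtrsim\eta\asymp r_n$. ∎
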